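\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for the Linearized Proximal ADMM for Approximating Quantum States by PPT Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Han and Chen proposed a linearized proximal alternating direction method of multipliers (LPADMM) for approximating a multipartite quantum state by mixtures of states with positive partial transposes. Their main theorem says that the whole sequence of iterates converges to a stationary point, and that $O(1/\epsilon^2)$ iterations give an $\epsilon$-stationary point. We give a short proof of both assertions, under weaker parameter conditions and with constants at least as good. A substitution of squares removes the simplex and semidefinite constraints. Apart from elementary convexity, the only result we quote is the classical {\L}ojasiewicz inequality for an analytic function. Neither the nonsmooth Kurdyka--{\L}ojasiewicz theory nor an abstract convergence theorem is needed.
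\end{abstract}

\noindent\textbf{Keywords:} bi-PPT state, nonconvex ADMM, {\L}ojasiewicz inequality, iteration complexity

\section{Introduction}

Partial transposition is a basic test for entanglement, because a separable state has a positive partial transpose (PPT) \cite{peres}. With several parties, a state that is not a mixture of states that are PPT across some bipartition is genuinely multipartite entangled \cite{jmg}. Fan, Han and Chen \cite{fhc} search for the nearest such mixture by applying their LPADMM to a penalized nonconvex model. They establish global convergence \cite[Theorem B.5]{fhc} and a complexity bound \cite[Theorem C.2]{fhc}. We know of no other proof for this algorithm.

Their analysis belongs to a line of work in which the augmented Lagrangian decreases because the last primal block controls the multiplier \cite{hlr,lp,wyz}. Summing the decrease gives complexity bounds \cite{jlmz}. Convergence of the whole sequence usually rests on two further results, as it does for other proximal ADMM schemes \cite{bn,yashtini}. One is the Kurdyka--{\L}ojasiewicz (K\L) inequality for the limiting subdifferential of a nonsmooth function \cite{bdl}. The other is a convergence theorem for abstract descent methods \cite{abs}. In \cite{fhc}, the K\L{} property is asserted and the conclusion is taken from \cite{wyz}, which refers to \cite{abs} for this step.

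Here we dispense with both results. The weights and the semidefinite blocks are squares, so the constraint set is the image of an analytic map. Normal vectors vanish when pulled back by this map, and the classical inequality of {\L}ojasiewicz \cite{loj} then applies. The estimates specific to LPADMM also become shorter. One elementary inequality covers all four primal updates, replacing the eigenvalue analysis and the blockwise expansions of \cite[Appendices A and B]{fhc}. One sum of squares bounds both the Lagrangian and the iterates. One formula for the residual serves both theorems.

The plan of combining descent with a residual bound is the standard one, also followed in \cite{fhc}, and our tools have earlier sources. Schneider and Uschmajew \cite[Proposition 2.2]{su} transferred the {\L}ojasiewicz inequality through an analytic parametrization in their work on low-rank matrices. Recent uses of this idea for nonnegativity and simplex constraints include \cite{cs,cdlh}. Making the inequality uniform by compactness follows \cite{bst}, and the final summation follows Attouch and Bolte \cite{ab}. We prove each of these steps in the form needed. Our contribution is the resulting short and complete proof.

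Section \ref{sec:pre} fixes notation and two preliminary facts, and Section \ref{sec:method} recalls the model and the algorithm. Sections \ref{sec:conv} and \ref{sec:comp} prove convergence and the complexity bound. Section \ref{sec:end} closes with the scope of the argument.

\section{Notation and Preliminaries}\label{sec:pre}

\subsection{Convex Combination of bi-PPT States}

As in \cite{fhc}, matrices are real. Let $n$ be the dimension of the composite system, and give $\mathbb M=\mathbb R^{n\times n}$ the Frobenius norm. Write $\mathbb S_+\subset\mathbb M$ for the cone of symmetric positive semidefinite matrices and $\mathbb H\subset\mathbb M$ for the hyperplane of matrices of trace one. A state is an element of $\mathbb S_+\cap\mathbb H$.

Let $\Gamma_1,\dots,\Gamma_m$ be the partial transpositions, one for each bipartition, so that $m=2^{\ell-1}-1$ for $\ell$ parties. We use only that each $\Gamma_i$ permutes the entries of a matrix. The aim is to approximate a given state $\rho$ by $\sum_i y_ix_i$, where $y$ is a probability vector and each $x_i$ is a state with $x_i^{\Gamma_i}\in\mathbb S_+$.

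\subsection{Optimization Preliminaries}

For a closed convex set $S$, let $\delta_S$ be its indicator function. Its normal cone at $a\in S$ is
\[
N_S(a)=\partial\delta_S(a)=\{v:\langle v,b-a\rangle\le0\text{ for all }b\in S\}.
\]

\begin{lemma}[Proximal step]\label{lem:prox}
Let $q$ be a quadratic function with Hessian at least $\kappa I$, where $\kappa\ge0$. Let $a\in S$ and $\mu\ge0$. If $a^+$ minimizes $q+\frac\mu2\|\cdot-a\|^2$ over $S$, then
\[
q(a)-q(a^+)\ge\left(\mu+\tfrac\kappa2\right)\|a^+-a\|^2 .
\]
\end{lemma}
\begin{proof}
The minimized function is $(\kappa+\mu)$-strongly convex. Its value at $a$ therefore exceeds its minimum over $S$ by at least $\frac{\kappa+\mu}2\|a^+-a\|^2$.
\end{proof}

The next lemma is the one result that we quote.

\begin{lemma}[{\L}ojasiewicz {\cite[p.~92]{loj}}]\label{lem:loj}
Let $g$ be real analytic on an open subset of a Euclidean space, with $g(t_0)=0$. There are $\theta\in(0,1)$ and $c>0$ such that $|g(t)|^\theta\le c\|\nabla g(t)\|$ for all $t$ in an open neighborhood of $t_0$.
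\end{lemma}

\section{The Approximation Method}\label{sec:method}

Let $\mathcal Y\subset\mathbb R^m$ be the probability simplex, $\mathcal X=\mathbb S_+^m$ and $\mathcal Z=\mathbb S_+^m\times\mathbb H^m$. Put
\[
f(x,y)=\tfrac12\Big\|\rho-\sum_i y_ix_i\Big\|^2,\qquad
Ax=(x_1^{\Gamma_1},\dots,x_m^{\Gamma_m},x_1,\dots,x_m),
\]
so that $A^\top A=2I$. For $\xi>0$, the penalized model of \cite{fhc} is
\begin{equation}\label{eq:model}
\min\ f(x,y)+\tfrac\xi2\|p-z\|^2
\quad\text{s.t.}\quad Ax=z,\quad y\in\mathcal Y,\ x\in\mathcal X,\ p\in\mathcal Z .
\end{equation}
Write $w=(y,x,p,z)$ and $u=(w,\lambda)$. For $\eta>0$, the augmented Lagrangian is $\mathcal L_\eta=P+\delta_\Omega$, where
\begin{align*}
P(u)&=f(x,y)+\tfrac\xi2\|p-z\|^2+\langle\lambda,Ax-z\rangle+\tfrac\eta2\|Ax-z\|^2,\\
\Omega&=\mathcal Y\times\mathcal X\times\mathcal Z\times\mathbb M^{2m}\times\mathbb M^{2m}.
\end{align*}
Thus $P$ is a polynomial and $\Omega$ is closed and convex. Given $\mu_1>0$, $\mu_2,\mu_3\ge0$ and an arbitrary $u^0$, LPADMM computes
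\begin{align}
y^{k+1}&=\argmin_{y\in\mathcal Y}\ f(x^k,y)+\tfrac{\mu_1}2\|y-y^k\|^2,\label{eq:y}\\
x^{k+1}&=\argmin_{x\in\mathcal X}\ \langle\nabla_xf(x^k,y^{k+1})+A^\top\lambda^k,x\rangle+\tfrac\eta2\|Ax-z^k\|^2+\tfrac{\mu_2}2\|x-x^k\|^2,\label{eq:x}\\
p^{k+1}&=\argmin_{p\in\mathcal Z}\ \tfrac\xi2\|p-z^k\|^2+\tfrac{\mu_3}2\|p-p^k\|^2,\label{eq:p}\\
z^{k+1}&=\argmin_{z}\ -\langle\lambda^k,z\rangle+\tfrac\eta2\|Ax^{k+1}-z\|^2+\tfrac\xi2\|p^{k+1}-z\|^2,\label{eq:z}\\
\lambda^{k+1}&=\lambda^k+\eta(Ax^{k+1}-z^{k+1}).\label{eq:l}
\end{align}
In each of $x$ and $y$ separately, $f$ is half the squared norm of an affine map, hence a convex quadratic. So every subproblem is strongly convex and has a unique solution, and $u^k\in\Omega$ for $k\ge1$.

Let $L$ be a common Lipschitz constant of the maps $\nabla_xf(\cdot,y^k)$, $k\ge1$. One may always take $L=1$, since $\nabla_x^2f=yy^\top\otimes I$ has norm $\|y\|^2\le1$ on $\mathcal Y$. Our standing assumption is
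\begin{equation}\label{eq:sigma}
\sigma:=\min\Big\{\mu_1,\ \ \eta+\mu_2-\frac L2,\ \ \mu_3+\frac\xi2-\frac{2\xi^2}\eta,\ \ \frac{\eta+\xi}2-\frac{2\xi^2}\eta\Big\}>0 .
\end{equation}
Positivity of the last entry implies $\eta>\xi$. The conditions of \cite{fhc}, namely $\mu_1>0$, $\mu_2>L$, $\mu_3>2\xi^2/\eta$ and $\eta>2\xi$, imply \eqref{eq:sigma}.

\begin{definition}[Stationarity \cite{fhc}]
Let
\[
F(u)=\big(\nabla_yf(x,y),\ \ \nabla_xf(x,y)+A^\top\lambda,\ \ \xi(p-z),\ \ \xi(z-p)-\lambda,\ \ Ax-z\big).
\]
A point $u\in\Omega$ is \emph{$\epsilon$-stationary} for \eqref{eq:model} if, for some $v\in N_\Omega(u)$, each of the five blocks of $F(u)+v$ has norm at most $\epsilon$. It is \emph{stationary} if this holds with $\epsilon=0$.
\end{definition}

With $e=Ax-z$, we have
\begin{equation}\label{eq:grad}
\nabla P(u)=F(u)+\eta\,(0,A^\top e,0,-e,0).
\end{equation}
Hence stationarity is equivalent to $0\in\nabla P(u)+N_\Omega(u)=\partial\mathcal L_\eta(u)$, because the last block of either condition gives $e=0$.

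\section{Convergence Analysis}\label{sec:conv}

For $k\ge1$, put $d_k=\|w^{k+1}-w^k\|$. Write $\Delta x=x^{k+1}-x^k$, and similarly for the other blocks. The optimality condition of \eqref{eq:z}, together with \eqref{eq:l}, gives for all $k\ge1$
\begin{equation}\label{eq:mult}
\lambda^k=\xi(z^k-p^k),\qquad\text{and so}\qquad
\eta(Ax^{k+1}-z^{k+1})=\Delta\lambda=\xi(\Delta z-\Delta p).
\end{equation}

\begin{proposition}[Descent and boundedness]\label{prop:descent}
For $k\ge1$,
\begin{equation}\label{eq:descent}
P(u^k)-P(u^{k+1})\ge\sigma d_k^2\qquad\text{and}\qquad P(u^k)\ge0 .
\end{equation}
Moreover, the sequence $\{u^k\}$ is bounded.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:prox} to \eqref{eq:y}--\eqref{eq:z}, with
\[
(\kappa,\mu)=(0,\mu_1),\quad(2\eta,\mu_2),\quad(\xi,\mu_3),\quad(\eta+\xi,0).
\]
Up to a constant, $q$ is $P$ as a function of the block being updated, except that \eqref{eq:x} replaces $f(\cdot,y^{k+1})$ by its linearization at $x^k$. The linearization is exact at $x^k$ and errs by at most $\frac L2\|\Delta x\|^2$ at $x^{k+1}$. So the four updates lower $P$ by at least
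\[
\mu_1\|\Delta y\|^2+\left(\eta+\mu_2-\tfrac L2\right)\|\Delta x\|^2
+\left(\mu_3+\tfrac\xi2\right)\|\Delta p\|^2+\tfrac{\eta+\xi}2\|\Delta z\|^2 .
\]
By \eqref{eq:mult}, the multiplier update raises $P$ by $\frac1\eta\|\Delta\lambda\|^2\le\frac{2\xi^2}\eta(\|\Delta p\|^2+\|\Delta z\|^2)$. This proves the first inequality.

Substituting $\lambda^k=\xi(z^k-p^k)$ and completing the square gives
\[
P(u^k)=f(x^k,y^k)+\tfrac\xi2\|Ax^k-p^k\|^2+\tfrac{\eta-\xi}2\|Ax^k-z^k\|^2\ge0 .
\]
Since $P(u^k)\le P(u^1)$, both $Ax^k-p^k$ and $Ax^k-z^k$ are bounded. Since $x_i^k\in\mathbb S_+$ and $\tr p^k_{m+i}=1$,
\[
\|x_i^k\|\le\tr x_i^k=1+\tr(x_i^k-p_{m+i}^k)\le1+\sqrt n\,\|Ax^k-p^k\| .
\]
Thus $x^k$ is bounded, and then so are $p^k$, $z^k$ and $\lambda^k$. Finally, $y^k$ lies in the simplex.
\end{proof}

The polynomial map $\nabla_yf$ is Lipschitz on bounded sets. We may therefore fix $C$ such that $\|\nabla_yf(x^{k+1},y^{k+1})-\nabla_yf(x^k,y^{k+1})\|\le C\|\Delta x\|$ for all $k\ge1$. Put
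\begin{equation}\label{eq:omega}
\omega=\max\big\{C^2+\mu_1^2,\ \ (L+\mu_2)^2+2\eta^2,\ \ \xi^2+\mu_3^2,\ \ 2\xi^2/\eta^2\big\}.
\end{equation}

\begin{proposition}[Residual bound]\label{prop:res}
For each $k\ge1$ there is $v^{k+1}\in N_\Omega(u^{k+1})$ such that every block of $F(u^{k+1})+v^{k+1}$ has norm at most $\sqrt\omega\,d_k$.
\end{proposition}
\begin{proof}
Let $v^{k+1}=(v_y,v_x,v_p,0,0)$, where $v_y,v_x,v_p$ are the negative gradients of the objectives in \eqref{eq:y}--\eqref{eq:p} at their minimizers. Optimality says that $v^{k+1}\in N_\Omega(u^{k+1})$. By \eqref{eq:mult} and the identity $\lambda^k+\eta(Ax^{k+1}-z^k)=\lambda^{k+1}+\eta\Delta z$,
\[
F(u^{k+1})+v^{k+1}=
\begin{pmatrix}
\nabla_yf(x^{k+1},y^{k+1})-\nabla_yf(x^k,y^{k+1})-\mu_1\Delta y\\
\nabla_xf(x^{k+1},y^{k+1})-\nabla_xf(x^k,y^{k+1})-\mu_2\Delta x-\eta A^\top\Delta z\\
-\xi\Delta z-\mu_3\Delta p\\
0\\
(\xi/\eta)(\Delta z-\Delta p)
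\end{pmatrix}.
\]
Apply the triangle and Cauchy--Schwarz inequalities to each row, using $\|A^\top\Delta z\|\le\sqrt2\,\|\Delta z\|$. The four nonzero rows give the four entries of \eqref{eq:omega}.
\end{proof}

We now remove the constraints by substituting squares.

\begin{lemma}[Gradient inequality on $\Omega$]\label{lem:lift}
Let $B\subset\Omega$ be bounded and let $P^*\in\mathbb R$. There are $\theta\in(0,1)$ and $c,r>0$ such that
\[
|P(u)-P^*|^\theta\le c\,\|\nabla P(u)+v\|
\]
whenever $u\in B$, $|P(u)-P^*|<r$ and $v\in N_\Omega(u)$.
\end{lemma}
\begin{proof}
The set $\Omega$ is a product of copies of $\mathcal Y$, $\mathbb S_+$, $\mathbb H$ and $\mathbb M$. These are the images of the maps
\[
s\mapsto\frac{(s_1^2,\dots,s_m^2)}{\|s\|^2},\qquad
U\mapsto UU^\top,\qquad
U\mapsto U+\frac{1-\tr U}{n}I,\qquad U\mapsto U,
\]
where $s\in\mathbb R^m\setminus\{0\}$ and $U\in\mathbb M$. Their product is an analytic map $\pi$ from an open set onto $\Omega$. Taking square roots of the weights and of the semidefinite blocks gives a preimage of each $u\in B$. These preimages are bounded and have $\|s\|=1$, so they lie in a compact subset $K$ of the domain of $\pi$.

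Let $g=P\circ\pi-P^*$. Finitely many neighborhoods from Lemma \ref{lem:loj} cover the zeros of $g$ in $K$. On the rest of $K$, which is compact, $|g|\ge r$ for some $r\in(0,1]$. Taking the largest exponent and the largest constant, we obtain
\[
|g(t)|^\theta\le c_0\|\nabla g(t)\|\qquad\text{for all }t\in K\text{ with }|g(t)|<r .
\]
If $u=\pi(t)$ and $v\in N_\Omega(u)$, then $\langle v,\pi(\cdot)\rangle$ attains its maximum at $t$. Hence $\pi'(t)^\top v=0$, and
\[
\nabla g(t)=\pi'(t)^\top\big(\nabla P(u)+v\big).
\]
The lemma follows because $\pi'$ is bounded on $K$.
\end{proof}

\begin{theorem}[Global convergence]\label{thm:conv}
Assume \eqref{eq:sigma}. From any starting point, the LPADMM sequence satisfies $\sum_kd_k<\infty$ and converges to a stationary point $u^*$ of \eqref{eq:model}. In particular, $u^*$ is its only limit point and $0\in\partial\mathcal L_\eta(u^*)$.
\end{theorem}
\begin{proof}
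By \eqref{eq:descent}, $P(u^k)$ decreases to a limit $P^*$. Put $E_k=P(u^k)-P^*\ge0$. Proposition \ref{prop:res} and \eqref{eq:grad} give $\|\nabla P(u^k)+v^k\|\le(2+\sqrt3\,\eta)\sqrt\omega\,d_{k-1}$ for $k\ge2$. So Lemma \ref{lem:lift}, with $B=\{u^k:k\ge1\}$, provides $\theta\in(0,1)$, $c_1>0$ and $k_0\ge2$ such that
\[
E_k^\theta\le c_1d_{k-1}\qquad(k\ge k_0).
\]
By \eqref{eq:descent} and the weighted mean inequality $E_k^\theta E_{k+1}^{1-\theta}\le\theta E_k+(1-\theta)E_{k+1}$,
\[
(1-\theta)\sigma d_k^2\le(1-\theta)(E_k-E_{k+1})\le E_k^\theta\big(E_k^{1-\theta}-E_{k+1}^{1-\theta}\big).
\]
Put $b_k=c_1E_k^{1-\theta}/((1-\theta)\sigma)$. For $k\ge k_0$ we get $d_k^2\le d_{k-1}(b_k-b_{k+1})$, and therefore
\[
2d_k\le d_{k-1}+b_k-b_{k+1}.
\]
Summing gives $\sum_{k=k_0}^Jd_k\le d_{k_0-1}+b_{k_0}$ for every $J\ge k_0$. Hence $w^k$ converges, and by \eqref{eq:mult} so does $\lambda^k$.

Let $u^*\in\Omega$ be the limit. Since $d_k\to0$, Proposition \ref{prop:res} gives $v^k\to-F(u^*)$. Passing to the limit in $\langle v^k,u-u^k\rangle\le0$, for each $u\in\Omega$, shows that $-F(u^*)\in N_\Omega(u^*)$.
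\end{proof}

\section{Iteration Complexity}\label{sec:comp}

The complexity bound uses only the two propositions.

\begin{theorem}[Iteration complexity]\label{thm:comp}
Assume \eqref{eq:sigma} and let $\epsilon>0$. There is a first index $j\ge1$ with $d_j^2\le\epsilon^2/\omega$. The point $u^{j+1}$ is $\epsilon$-stationary, and
\[
j\le\max\{1,T\},\qquad T=\left\lceil\frac{\omega\,\mathcal L_\eta(u^1)}{\sigma\epsilon^2}\right\rceil .
\]
The same holds with $\omega$ replaced by any larger number and $\sigma$ by any smaller positive number.
\end{theorem}
\begin{proof}
Suppose that $d_k^2>\epsilon^2/\omega$ for $k=1,\dots,J$, where $J\ge1$. Summing \eqref{eq:descent} gives $J\sigma\epsilon^2/\omega<P(u^1)=\mathcal L_\eta(u^1)$, so $J<T$. This proves that $j$ exists and satisfies the bound. Proposition \ref{prop:res} shows that $u^{j+1}$ is $\epsilon$-stationary. Both propositions remain true when $\omega$ increases or $\sigma$ decreases.
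\end{proof}

This completes the proof. We now compare the bound with \cite[Theorem C.2]{fhc}, where $\sigma$ is replaced by
\[
\nu=\min\Big\{\mu_1,\ \eta+\mu_2-L,\ \mu_3-\frac{2\xi^2}\eta,\ \frac\eta2-\frac{2\xi^2}\eta\Big\}\le\sigma
\]
and $\omega$ by
\[
\bar\omega=\max\big\{2C^2,\ 2\mu_1^2,\ 4(L^2+\mu_2^2),\ 16\xi^2+8\eta^2,\ 2\xi^2,\ 2\mu_3^2,\ 2\xi^2/\eta^2\big\}\ge\omega .
\]
There, $\mathcal L_\eta(u^1)$ appears as $\mathcal L_\eta(u^1)-h^*$, where $h^*$ is the optimal value of \eqref{eq:model} without the constraint $Ax=z$. Taking $x_i=\rho$ and $z=p$ shows that $h^*=0$. So Theorem \ref{thm:comp} covers the stopping rule and the constant $T$ of \cite{fhc}.

Our $T$ counts steps taken from $u^1$, as does the summation in the proof in \cite{fhc}. The statement printed there instead bounds the index $j+1$ of the final iterate by $T$. The following example shows that this is off by one.

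\begin{example}
Take $\xi=L=1$ and $\eta=\mu_1=\mu_2=\mu_3=9$, so that $\nu=77/18$. Let $H\ne0$ be a small traceless diagonal matrix, and put $D=(H,\dots,H,-H,\dots,-H)$, with $m$ blocks of each sign. Then $A^\top D=0$. Start from $\rho=x_i^0=I/n$, $y^0\in\mathcal Y$, $p^0=z^0=Ax^0$ and $\lambda^0=10D$. The first two iterations leave $x$ and $y$ fixed and give
\[
p^1=p^0,\quad z^1=p^0+D,\qquad p^2=p^0+0.1D,\quad z^2=p^0+0.11D,
\]
with $\mathcal L_\eta(u^1)=4\|D\|^2$. For $\epsilon^2/\bar\omega=\|D\|^2/2$, the constant of \cite{fhc} is $T=\lceil8/\nu\rceil=2$. Yet neither $w^1$ nor $w^2$ passes the stopping test.
\end{example}

\section{Conclusion}\label{sec:end}

Global convergence of LPADMM follows from a descent estimate, a residual formula and the classical {\L}ojasiewicz inequality for one rational function. The first two alone give the $O(1/\epsilon^2)$ bound. The argument covers any number of parties and any starting point, and it allows $\mu_2=0$ when $\eta>L/2$ and the other entries of \eqref{eq:sigma} are positive.

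As in \cite{fhc}, the limit is a stationary point of the penalized model \eqref{eq:model}. We do not claim that it is a global minimizer, or that it satisfies the PPT and trace constraints exactly for finite $\xi$.

\end{document}
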